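# Needle Combs: Exact Partitions of Unity from Gaussian Primitives

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized sums of Gaussian primitives serve as explicit scaffolds for reconstructing physical fields. With amplitudes sampled at the centers, they are regarded as first-order methods, on the grounds that they do not reproduce linear functions. We show that in every dimension $d\ge2$ they can. We construct anisotropic Gaussians with positive weights and uniformly separated centers that sum to exactly one, reproduce linear functions exactly, and have constant moments up to any prescribed degree. Dilates of this fixed system reconstruct $C^2$ fields from their values at $K$ centers with error $O(K^{-2/d})$, with no saturation error and no logarithmic loss. No choice of Gaussians does better on a stagnation-point flow. Conversely, exact reproduction is impossible with isotropic primitives, with axis-aligned primitives in the plane, with centers on a lattice, or with weights and covariances bounded above and below.

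## 1 Introduction

Gaussian primitives give a field a representation that is smooth, local and easy to inspect. The FluidSplat model of Huang et al. [1] divides $K$ anisotropic Gaussians by their sum and uses the result to blend amplitudes. When each amplitude is the value of the field at the corresponding center, this *oracle scaffold* is a Shepard approximant [2]. It is a convex combination of true field values, so it respects every convex constraint on those values.

Huang et al. bound its error by $O(K^{-1/d})$. They attribute this first-order rate to reproduction of constants only, and they add a residual decoder partly for that reason. Their view agrees with the classical theory of Gaussian quasi-interpolation, which starts from the fact that Gaussians on a grid sum to a constant only approximately [4].

In FluidSplat, however, every primitive has its own weight, scales and rotation. We ask whether this freedom removes the obstruction: **can Gaussians with separated centers form an exact partition of unity and reproduce linear functions?**

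They can precisely when $d\ge2$. The error of a Gaussian lattice is a sum of plane waves, and in two or more dimensions a plane wave can be cancelled by a very sparse family of very long Gaussians. We repeat this cancellation indefinitely while keeping the weights positive, the centers separated and the tails light. Our contributions are as follows.

1. We construct an exact Gaussian partition of unity with constant moments up to any given degree (Section 3 and Theorem 1).
2. We deduce that the oracle scaffold attains order two, and we show that this is optimal. With local averages as amplitudes, the construction attains any prescribed order (Theorem 2 and Proposition 3).
3. We identify four common restrictions, each of which rules out exact reproduction. In particular, the first-order bound of [1] is sharp under its own hypotheses for every nonconstant field (Theorem 5 and Corollary 6).

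## 2 Related Work

**Gaussian quasi-interpolation.** The Fourier transform of a Gaussian has no zeros, so its lattice translates fail the Strang–Fix conditions [3]. At spacing $h$ and width $\sigma h$, a saturation error of relative size about $e^{-2\pi^2\sigma^2}$ persists as $h\to0$. Maz'ya and Schmidt [4] build their theory of approximate approximation on making it small. Lanzara, Maz'ya and Schmidt [5] construct approximate partitions of unity on scattered nodes. Letting $\sigma$ grow restores convergence at a logarithmic cost [6]; for positive kernels with sampled amplitudes, this gives $h^2\log(1/h)$. Other remedies are multilevel correction [7] and interpolation by Gaussians much wider than the grid spacing [8]. Our system has no saturation error to remove.

**Gaussian primitives and meshfree shape functions.** Gaussians chosen according to the target achieve high rates [9, 10]. Daniels and Rigollet [11] study general splat models, and Darrow [12] finds sharp rates for piecewise analytic functions on the line. These results use fitted amplitudes, and they do not provide a fixed positive partition of unity. Moving least squares [13] and local maximum-entropy approximants [14] do reproduce linear functions. They multiply the Gaussians by factors computed separately at each point, so their shape functions are no longer Gaussian.

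**Origins of the techniques.** Successive corrections with rapidly growing periods follow the pattern of Anosov and Katok [15]. Placing elongated building blocks in many directions without collisions is reminiscent of the Mikado flows of Daneri and Székelyhidi [16]. We place ours with the Lovász local lemma [17]. Proposition 3 uses Korovkin's test-function argument [18]. The proof of Theorem 5 adapts the maximal-term method of Wiman and Valiron [19].

## 3 Needle Combs: Method

### 3.1 Problem Setting

A *Gaussian system* is a nonempty, finite or countable family $g_k=w_k\varphi_k$, where $w_k>0$, $\Sigma_k\succ0$ and

$$\varphi_k(x)=\exp\big(-\tfrac12(x-\mu_k)^\top\Sigma_k^{-1}(x-\mu_k)\big).$$

Its oracle scaffold for a field $f$ is

$$f_{\rm prim}=\sum_k\psi_k\,f(\mu_k),\qquad \psi_k=\frac{g_k}{\sum_jg_j}.\tag{1}$$

The centers are *$q$-separated* if $|\mu_j-\mu_k|\ge q$ for $j\ne k$, and *separated* if this holds for some $q>0$.

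A system is *regular* if its centers are separated, $\Sigma_k\succeq cI$ and $\sum_kg_k\ge c$ for some $c>0$, and

$$\sup_{x\in\mathbb R^d}\sum_kg_k(x)\big(1+|x-\mu_k|+\|\Sigma_k\|\big)^N<\infty\quad\text{for every }N\ge0.\tag{2}$$

Separation bounds the number of primitives per unit volume. Condition (2) says that distant or very large primitives have negligible influence. We seek a regular system with

$$\sum_kg_k(x)=1,\qquad \sum_kg_k(x)(\mu_k-x)=0\qquad\text{for all }x\in\mathbb R^d.\tag{3}$$

The second identity says that (1) reproduces linear functions.

### 3.2 Overview

The construction has three parts: (i) start from isotropic Gaussians on $\mathbb Z^d$ and expand their moments in plane waves; (ii) cancel every nonconstant wave below a frequency cutoff by a sparse periodic layer of *needles*, Gaussians of bounded width across the wave fronts and great length along them; (iii) raise the cutoff and repeat.

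The errors fall faster than any power of the needle lengths. This is why (2) survives in the limit.

### 3.3 Layers and Aliasing

Fix an integer $m\ge1$. Let $G_\Sigma$ be the centered Gaussian probability density, with Fourier transform $E_\Sigma(\eta)=e^{-\eta^\top\Sigma\eta/2}$. For a positive integer $M$, put $\Lambda_M=(2\pi/M)\mathbb Z^d$.

An *$M$-periodic layer* is a finite list of triples $(c,v,\Sigma)$ with $c>0$. Each triple stands for the Gaussians $cM^dG_\Sigma(\cdot-\mu)$ with $\mu\in v+M\mathbb Z^d$. The *mass* of the layer is $\sum c$.

For $\xi\in\Lambda_M$, the *alias jet* $r_\xi$ is the Taylor polynomial of degree $m$, at $\zeta=0$, of

$$\zeta\mapsto\sum_{(c,v,\Sigma)}c\,e^{-i\xi\cdot v}E_\Sigma(\xi+\zeta).$$

Set $r_\xi=0$ for $\xi\notin\Lambda_M$. Poisson summation gives

$$\sum_kg_k(x)(x-\mu_k)^\alpha=\sum_\xi\big((i\partial_\zeta)^\alpha r_\xi\big)(0)\,e^{i\xi\cdot x},\qquad|\alpha|\le m.\tag{4}$$

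Thus the jets do not depend on the period used to describe a layer, and they add when layers are united. Also $r_0$ is even, and $r_{-\xi}(\zeta)=\overline{r_\xi(-\zeta)}$ for real $\zeta$.

Write $\|p\|$ for the sum of the moduli of the coefficients of a polynomial $p$. A layer has *defect* $(\varepsilon,\tau)$, where $\varepsilon>0$, if

$$\|r_\xi\|\le\varepsilon e^{-\tau|\xi|^2/2}\qquad\text{for all }\xi\ne0.$$

### 3.4 Needle Combs

To correct an $M$-periodic layer, we use the parameters

$$M'=M^{3d+3},\qquad n=MM',\qquad L=M^3M'.$$

Given $\xi\in\Lambda_M\setminus\{0\}$, let $\omega$ generate the group $\Lambda_{M'}\cap\mathbb R\xi$, and let $P$ be the orthogonal projection onto $\xi^\perp$. A *comb for $\xi$* consists of points $v_1,\dots,v_n$ of the torus $\mathbb R^d/M'\mathbb Z^d$ with

$$\omega\cdot v_j\equiv2\pi j/n\pmod{2\pi}.\tag{5}$$

We give these points a common covariance $B+L^2P$ and the masses

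$$c_j=\frac1n\big(3\beta+b\,e^{i\xi\cdot v_j}+\bar b\,e^{-i\xi\cdot v_j}\big),\qquad b\in\mathbb C,\quad |b|\le\beta,\quad\beta>0.\tag{6}$$

The masses are positive. The choice of $B$ and $b$ controls the jet at $\xi$. Condition (5) leaves each point free to slide along a hyperplane, and we use this freedom to separate the centers.

## 4 Theoretical Analysis

We state the results here and prove them in Appendices B–D.

### 4.1 Exact Reproduction

**Theorem 1 (Exact Gaussian partition of unity).** *Let $d\ge2$, $m\ge1$ and $\delta>0$. There is a regular Gaussian system with the following properties.*

1. *Both identities in (3) hold, and $\sum_kg_k(x)(x-\mu_k)^\alpha$ is independent of $x$ for every $|\alpha|\le m$.*
2. *The centers are $\frac18$-separated and include $\mathbb Z^d$, and $\Sigma_k\succeq\frac12I$.*
3. *The primitives centered on $\mathbb Z^d$ are translates of one isotropic Gaussian. The others sum to at most $\delta$ at every point, and for every $T>0$ at most $\delta T^d$ of them are centered in $B(0,T)$.*

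### 4.2 Approximation Order

Fix such a system and a bounded Lipschitz domain $\Omega$. For small $h>0$, dilate the system to $g_k(x/h)$, with centers $h\mu_k$. Retain the $K\asymp h^{-d}$ primitives centered within distance $\sqrt h$ of $\Omega$, and form (1) from them. This geometry does not depend on the field, so the following bounds apply to any number of channels at once.

**Theorem 2 (Rates without saturation error).** *The following hold with $C$ independent of $h$ and $f$.*

1. *If $f\in C^2(\mathbb R^d)$ is bounded together with its derivatives up to order two, then*
$$\|f-f_{\rm prim}\|_{L^\infty(\Omega)}\le CK^{-2/d}\|f\|_{C^2}.$$
2. *If only the centers in $\Omega$ are retained, they are quasi-uniform in $\Omega$. The same bound then holds at distance at least $\sqrt h$ from $\partial\Omega$, and*
$$\|f-f_{\rm prim}\|_{L^2(\Omega)}\le CK^{-3/(2d)}\|f\|_{C^2}.$$
3. *There is $\theta\in C_c^\infty(B(0,1))$ such that the primitives of part 1, with amplitudes $a_k=\int f(h\mu_k+hy)\theta(y)\,dy$, satisfy*
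$$\Big\|f-\sum_k\psi_ka_k\Big\|_{L^2(\Omega)}\le CK^{-s/d}\|f\|_{H^s(\mathbb R^d)},\qquad0\le s\le m+1.$$

Part 1 cannot be improved, even by fitting the geometry to the flow. Let $A$ be symmetric, invertible and trace-free. The stagnation-point flow

$$\mathbf u(x)=Ax,\qquad \mathsf p(x)=-\tfrac12|Ax|^2$$

solves the steady incompressible Navier–Stokes equations at every viscosity.

**Proposition 3 (Second order is optimal).** *Let $f=(\mathbf u,\mathsf p)$. For every system of $K$ Gaussians, with arbitrary centers, weights and covariances,*

$$\|f-f_{\rm prim}\|_{L^2(\Omega)}\ge c(A,\Omega)\,K^{-2/d}.$$

**Remark 4 (Which hypotheses are relaxed).** Our system keeps the quasi-uniformity and the moment localization used in [1]. It gives up the lower bound on the weights and the upper bound on the covariances, and does so only on a sparse set of primitives. At resolution $h$, covariances of size at most $h^2\log^C(1/h)$ suffice for Theorem 2; see Appendix C.1.

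### 4.3 Obstructions

**Theorem 5 (Four obstructions).** *A regular Gaussian system satisfies neither identity in (3) if any one of the following holds:*

- *(a) $\inf_kw_k>0$ and $\sup_k\|\Sigma_k\|<\infty$;*
- *(b) every $\Sigma_k$ is a multiple of the identity, as is automatic when $d=1$;*
- *(c) $d=2$ and every $\Sigma_k$ is diagonal;*
- *(d) all centers lie in one lattice.*

Cases (b)–(d) allow weights tending to zero and unbounded scales. In particular, the rotation angle, which is optional in [1], is indispensable for exact reproduction in the plane.

The proof of (a) also gives a converse to [1, Proposition 2]. The hypotheses of that proposition are that the centers are quasi-uniform in $\Omega$ with fill distance $h_K$, that $0<w_-\le w_k\le w_+$, and that $\Sigma_k\asymp h_K^2I$, all uniformly in $K$.

**Corollary 6 (First-order saturation under bounded geometry).** *Under these hypotheses there is $c>0$, depending only on $d$ and their constants, such that*

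$$\liminf_{K\to\infty}h_K^{-1}\|f-f_{\rm prim}\|_{L^2(\Omega)}\ge c\,\|\nabla f\|_{L^2(\Omega)}$$

*for every scalar $f\in H^s(\Omega)$ with $s>1+d/2$. The geometry may depend on both $f$ and $K$.*

## 5 Conclusion

In dimension at least two, a sparse set of faint, elongated Gaussians turns a Gaussian lattice into an exact partition of unity that reproduces linear functions. The first-order behavior of the oracle scaffold is therefore a consequence of restrictions on its geometry. Without those restrictions, its worst-case order on smooth flows is exactly two.

**Limitations and discussion.** The construction has very large constants, and we make no claim that training finds it. Order two up to the boundary uses centers in a shrinking collar outside $\Omega$, where the field must be extended. With all centers inside, we prove order two in the interior and order $3/2$ in $L^2(\Omega)$. We have not determined whether bounded covariances alone prevent (3), or whether case (c) extends to $d\ge3$.

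## Appendix A. Notation and Preliminaries

**Local lemma.** Consider finitely many events, each determined by some members of a family of independent random variables. Suppose that, for each event, the events sharing a variable with it (itself included) have total probability at most $1/4$. Then with positive probability none occurs. This is the general local lemma [17], with each event assigned twice its probability.

**Gaussian deconvolution.** Let $\nu$ be a complex measure with $\sup_x|\nu|(B(x,1))<\infty$. If $\nu*G_\Sigma=0$, then $\nu=0$. Indeed, $\nu$ is tempered, $E_\Sigma\hat\nu=0$, and $E_\Sigma$ has no zeros.

**Gaussian identities.** Write $A_k=\Sigma_k^{-1}$. We use $\Sigma_k\nabla g_k=(\mu_k-x)g_k$ and, for real $x$, $u$ and $t$,

$$\varphi_k(x+itu)=\varphi_k(x)\exp\big(\tfrac12t^2u^\top A_ku-it\,(A_ku)\cdot(x-\mu_k)\big).\tag{7}$$

Since $E_\Sigma(\eta+\zeta)=E_\Sigma(\eta)e^{-\zeta^\top\Sigma\eta-\zeta^\top\Sigma\zeta/2}$, its Taylor polynomial of degree $m$ in $\zeta$ has norm at most

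$$C(1+\|\Sigma\|)^m(1+|\eta|)^mE_\Sigma(\eta).\tag{8}$$

## Appendix B. The Construction

In this appendix $d\ge2$. The constant $C$ depends only on $d$ and $m$, and $M$ is an integer above a threshold depending only on $d$ and $m$.

### B.1 Prescribing a Jet

**Lemma 7.** *Let $\tau\in[\frac12,1]$ and $1/M\le|\xi|\le M$, and let $p$ be a complex polynomial of degree at most $m$. There are real symmetric matrices $B_\alpha$ and complex numbers $b_\alpha$, indexed by $|\alpha|\le m$, such that*

$$(\tau-2/M)I\preceq B_\alpha\preceq\tau I,\qquad|b_\alpha|\le CM^{4m}\|p\|e^{\tau|\xi|^2/2},$$

$$\sum_\alpha b_\alpha E_{B_\alpha}(\xi+\zeta)=p(\zeta)+O(|\zeta|^{m+1}).$$

*Proof.* Choose orthonormal coordinates with $\xi=|\xi|e_1$, and put $t=1/(2mM)$. Define $B_\alpha$ by

$$\eta^\top B_\alpha\eta=(\tau-1/M)\,\eta\cdot\eta+2t\,\eta_1(\alpha\cdot\eta).$$

For real $\eta$, the last term has modulus at most $|\eta|^2/M$. This gives the matrix bounds.

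With $\eta=\xi+\zeta$, set $z_j=e^{-t(\eta_1\eta_j-\xi_1\xi_j)}-1$ and $H(\zeta)=E_{B_0}(\eta)/E_{B_0}(\xi)$. Then

$$E_{B_\alpha}(\eta)=E_{B_\alpha}(\xi)\,H(\zeta)\,(1+z)^\alpha.$$

Near $0$, the map $\zeta\mapsto z$ has the inverse

$$\eta_1=\big(|\xi|^2-t^{-1}\log(1+z_1)\big)^{1/2},\qquad\eta_j=-\frac{\log(1+z_j)}{t\eta_1}\quad(j\ge2).$$

On the polydisc $|z_j|\le M^{-4}$ we have $t^{-1}|\log(1+z_j)|\le4mM^{-3}\le|\xi|^2/2$. The inverse is therefore holomorphic there, with $|\zeta|\le CM^{-3}/|\xi|\le CM^{-2}$. Since $|\xi|\le M$, it follows that $|p/H|\le C\|p\|$ on the polydisc.

By Cauchy's estimates, the Taylor polynomial of degree $m$ of $p/H$ in the variable $z$ has coefficients of modulus at most $CM^{4m}\|p\|$. Rewrite it as $\sum_{|\alpha|\le m}\gamma_\alpha(1+z)^\alpha$, which changes this bound only by a constant factor. Take $b_\alpha=\gamma_\alpha/E_{B_\alpha}(\xi)$. ∎

### B.2 Separating the Centers

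**Lemma 8.** *Let $X$ be a finite union of $M$-periodic sets $X_l$, where $X_l$ is $D_l$-separated, $D_l\ge1$ and $\sum_l1/D_l\le2$. Take any list of at most $M^{2d+1}$ frequencies in $\Lambda_M\setminus\{0\}$, with repetitions allowed. One can choose a comb for each entry so that all comb points, extended $M'$-periodically, are at distance at least $\frac18$ from $X$ and at least $M$ from one another and from the origin.*

*Proof.* Call a point *blocked* if its distance to $X$ is less than $\frac18$. On any line, $X_l$ blocks intervals of length at most $\frac14$, separated by gaps of length at least $D_l-\frac14$. Hence the blocked fraction of any segment of length $T$ is at most $\frac12+O(1/T)$.

For a given comb, let $\lambda_j$ be the uniform probability measure on the coset of the torus defined by (5). Since $d\ge2$, this measure is invariant under translation along a line perpendicular to $\omega$. Averaging over that line shows that the blocked set has $\lambda_j$-measure at most $\frac12$. Choose all points of all combs independently, each according to its $\lambda_j$ conditioned on not being blocked.

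Suppose that $j$ is uniform on $\{1,\dots,n\}$, that $v$ has law $\lambda_j$, and that $t$ is uniform on $[0,2\pi/n]$. Then $v+t\omega/|\omega|^2$ is uniform on the torus. The shift has length at most $1/M$, because $|\omega|\ge2\pi/M'$. Every ball $Q$ of radius $M$ in the torus therefore satisfies

$$\sum_j\lambda_j(Q)\le n(4M/M')^d.$$

The expected number of chosen points in $Q$ is thus at most

$$\rho=2M^{2d+1}n(4M/M')^d\le2\cdot4^d/M.$$

The bad events are that two specified points lie within distance $M$ in the torus, or that a specified point lies within distance $M$ of the origin. Conditioning on one point shows that the bad events involving it have total probability at most $2\rho$. Each event involves at most two points, and $4\rho\le\frac14$ for large $M$. The local lemma applies. ∎

### B.3 One Correction

**Lemma 9.** *Suppose an $M$-periodic layer has defect $(\varepsilon,\tau)$ with $\tau\in[\frac12,1]$, and its set of centers $X$ is as in Lemma 8. There is an $M'$-periodic layer such that:*

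- *its centers satisfy the conclusion of Lemma 8;*
- *its mass is at most $\varepsilon M^C$;*
- *its covariances satisfy $(\tau-2/M)I\preceq\Sigma\preceq M^CI$;*
- *the union of the two layers has defect $(\varepsilon e^{-M/4},\,\tau-4/M)$.*

*Proof.* Choose one representative of each pair $\pm\xi$ in $\Lambda_M$ with $0<|\xi|\le M$. There are at most $M^{2d}$ pairs. For each representative, apply Lemma 7 to the Taylor polynomial of degree $m$ of $-r_\xi(\zeta)e^{L^2\zeta^\top P\zeta/2}$. This polynomial has norm at most $CL^m\varepsilon e^{-\tau|\xi|^2/2}$, so $|b_\alpha|\le\beta:=\varepsilon M^C$.

Put $\Sigma_\alpha=B_\alpha+L^2P$. Since $P\xi=0$,

$$\sum_\alpha b_\alpha E_{\Sigma_\alpha}(\xi+\zeta)=-r_\xi(\zeta)+O(|\zeta|^{m+1}).\tag{9}$$

Conjugating and replacing $\zeta$ by $-\zeta$ gives the same identity for $-\xi$, with $\bar b_\alpha$ in place of $b_\alpha$.

Use Lemma 8 to choose one comb for each pair $(\xi,\alpha)$. Give it covariance $\Sigma_\alpha$ and the masses (6) with $b=b_\alpha$. At a frequency $\eta\in\Lambda_{M'}$, this comb contributes the jet of $S(\eta)E_{\Sigma_\alpha}(\eta+\zeta)$, where

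$$S(\eta)=\sum_jc_je^{-i\eta\cdot v_j},\qquad|S(\eta)|\le\sum_jc_j\le5\beta.$$

The first three conclusions follow. For the fourth, we split the contributions into two kinds.

**Low frequencies parallel to $\xi$.** By (5), $\sum_je^{-i\eta\cdot v_j}=0$ whenever $\eta\in\mathbb Z\omega$ and $0<|\eta|<n|\omega|$. Moreover, $n|\omega|\ge2\pi M$. For $\eta\in\mathbb Z\omega$ with $0<|\eta|\le M$, it follows that $S(\xi)=b_\alpha$, $S(-\xi)=\bar b_\alpha$, and $S(\eta)=0$ otherwise. By (9), these contributions cancel exactly all the old jets with $0<|\eta|\le M$.

**All other nonzero frequencies.** If $\eta$ is not parallel to $\xi$, some $2\times2$ minor of $(\xi,\eta)$ is a nonzero integer multiple of $4\pi^2/(MM')$. Hence $|\xi||P\eta|\ge1/(MM')$, and $L|P\eta|\ge M$. If instead $|\eta|>M$, then $|\eta|^2/M\ge M$. In both cases,

$$\eta^\top\Sigma_\alpha\eta\ge(\tau-3/M)|\eta|^2+M.$$

Combine this with (8) and the inequality $(1+|\eta|)^m\le M^Ce^{|\eta|^2/(2M)}$. The contribution of the comb then has norm at most

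$$\varepsilon M^Ce^{-M/2}e^{-(\tau-4/M)|\eta|^2/2}.$$

The old jets with $|\eta|>M$ obey the same bound. There are at most $M^{2d+1}$ combs, and $M^Ce^{-M/2}\le e^{-M/4}$ for large $M$. Summing gives the stated defect. ∎

### B.4 Proof of Theorem 1

Choose a large integer $M_0$, and set

$$M_{j+1}=M_j^{3d+3},\qquad\tau_0=\tfrac34,\qquad\tau_{j+1}=\tau_j-4/M_j.$$

We require $\sum_j4/M_j\le\frac14$ and $\sum_j(3/M_j)^d\le\delta$. In particular, $\tau_j\ge\frac12$ for all $j$.

Layer $0$ consists of $G_{\sigma^2I}(\cdot-\mu)$ for $\mu\in\mathbb Z^d$, where $\sigma\ge1$ will be chosen later. Its nonzero frequencies have length at least $2\pi$. By (8), it has defect $(\varepsilon_0,\tau_0)$ with $\varepsilon_0=C\sigma^{2m}e^{-2\pi^2\sigma^2}$.

Obtain layer $j+1$ by applying Lemma 9, with $M=M_j$, to the union of layers $0,\dots,j$. This is allowed because those layers are $M_j$-periodic and have separations $1,M_0,\dots,M_{j-1}$. The new union has defect $(\varepsilon_{j+1},\tau_{j+1})$, where $\varepsilon_{j+1}=\varepsilon_je^{-M_j/4}$. The union of all the layers satisfies part 2.

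**Localization.** If $\frac12I\preceq\Sigma\preceq R^2I$ with $R\ge1$, then $G_\Sigma(y)\le e^{-|y|^2/(2R^2)}$. The sum of $G_\Sigma(y)(1+|y|+R^2)^N$ over a $1$-separated set is then at most $C_NR^{d+2N}$. Layer $j+1$ therefore contributes at most

$$C_N\,\varepsilon_jM_j^{C(N+1)}\tag{10}$$

to the sum in (2). For $j\ge1$ we have $\varepsilon_j\le\varepsilon_0e^{-M_{j-1}/4}$ and $M_j=M_{j-1}^{3d+3}$. So (10) is summable in $j$, with sum at most $C(N,M_0)\varepsilon_0$. Layer $0$ satisfies (2), and its sum is bounded below. The system is regular.

**Exactness.** By (4), each moment of degree at most $m$ of layers $0,\dots,j$ differs from a constant by at most

$$C\varepsilon_j\sum_{\xi\in\Lambda_{M_j}}e^{-|\xi|^2/4}\le C\varepsilon_jM_j^d\longrightarrow0.$$

These moments converge uniformly by (10), so their limits are constant. The first moments vanish because $r_0$ is even. The zeroth moment is the total mass $Z\ge1$. Dividing every weight by $Z$ proves part 1.

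**Sparsity.** Choose $\sigma$ so large that $C(0,M_0)\varepsilon_0\le\delta$. The added primitives then sum to at most $\delta$. Layer $j+1$ has no center in $B(0,T)$ when $T<M_j$. When $T\ge M_j$, it has at most $(1+2T/M_j)^d\le(3T/M_j)^d$ centers there. Summing over $j$ proves part 3. ∎

## Appendix C. Approximation Theory

### C.1 Proof of Theorem 2

**Sampled amplitudes.** By the interior cone condition, every point of $\Omega$ lies within $Ch$ of $h\mathbb Z^d\cap\Omega$. Together with separation, this gives quasi-uniformity and $K\asymp h^{-d}$. It also bounds the denominator in (1) from below on $\Omega$, for either choice of retained centers.

Expand $f(h\mu_k)-f(x)$ to first order about $x$. By (2), the remainders contribute $O(h^2\|f\|_{C^2})$. By (3), the linear terms of the retained primitives sum to the negative of those of the discarded ones. Let $\rho(x)$ be the distance from $x$ to the nearest discarded center. Applying (2) again gives, for every $N$,

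$$|f(x)-f_{\rm prim}(x)|\le C_N\|f\|_{C^2}\Big(h^2+h\big(1+\rho(x)/h\big)^{-N}\Big).$$

Take $N=2$. Where $\rho(x)\ge\sqrt h$, the bracket is at most $2h^2$. This proves part 1 and the interior bound in part 2.

In part 2 we have $\rho(x)\ge\operatorname{dist}(x,\partial\Omega)$. The points of $\Omega$ within distance $t$ of the boundary have volume at most $Ct$, so $\int_\Omega(1+\rho/h)^{-4}\le Ch$. This gives the $L^2$ bound $Ch^{3/2}\|f\|_{C^2}$.

**Averaged amplitudes.** Let $\lambda_\alpha=\sum_kg_k(x)(\mu_k-x)^\alpha$, which is constant for $|\alpha|\le m$. On polynomials of degree at most $m$,

$$Tp:=\sum_kg_k\,p(\mu_k)=\sum_{|\alpha|\le m}\frac{\lambda_\alpha}{\alpha!}\,\partial^\alpha p.$$

Since $\lambda_0=1$, the operator $T-I$ is nilpotent. So $T^{-1}$ has the same form, with some coefficients $\lambda'_\alpha$. Choose $\theta\in C_c^\infty(B(0,1))$ with $\int y^\alpha\theta=\lambda'_\alpha$ for $|\alpha|\le m$. The untruncated operator $Q_hf=\sum_ka_kg_k(\cdot/h)$ then reproduces polynomials of degree at most $m$.

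Write

$$Q_hf(x)=\int\mathcal K(x/h,y)f(x+hy)\,dy,\qquad\mathcal K(z,y)=\sum_kg_k(z)\,\theta(z+y-\mu_k).$$

By (2), $|\mathcal K(z,y)|\le C_N(1+|y|)^{-N}$ for every $N$, so $Q_h$ is uniformly bounded on $L^2$. Subtracting the Taylor polynomial of a smooth $f$ at $x$ gives

$$|Q_hf(x)-f(x)|\le Ch^{m+1}\int\!\!\int_0^1(1+|y|)^{-d-1}|\nabla^{m+1}f(x+thy)|\,dt\,dy.$$

Minkowski's inequality and density give $\|Q_hf-f\|_{L^2}\le Ch^{m+1}\|f\|_{H^{m+1}}$. Interpolation gives the bound $Ch^s\|f\|_{H^s}$ for $0\le s\le m+1$.

For $x\in\Omega$, each discarded primitive has $|x/h-\mu_k|\ge h^{-1/2}$. By (2), discarding them changes the kernel by at most $Ch^{m+1}(1+|y|)^{-d-1}$ and leaves a denominator $1-O(h^{m+1})$. The finite scaffold therefore differs from $Q_hf$ by $O(h^{m+1}\|f\|_{L^2})$ in $L^2(\Omega)$. ∎

To justify Remark 4, also discard each layer $j+1$ with $M_{j-1}>\log^2(1/h)$. By (10), the total contribution of these layers to (2) is smaller than every power of $h$, so the estimates above are unchanged. The remaining covariances are at most $\log^C(1/h)$ before dilation.

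### C.2 Proof of Proposition 3

Write $f_{\rm prim}=(\hat{\mathbf u},\hat{\mathsf p})$. Expanding the square gives

$$\tfrac12\sum_k\psi_k(x)|A(\mu_k-x)|^2=(\mathsf p-\hat{\mathsf p})(x)+\mathbf u(x)\cdot(\mathbf u-\hat{\mathbf u})(x).$$

Hence $|f-f_{\rm prim}|(x)\ge c\min_k|x-\mu_k|^2$ on $\Omega$. For small $c'>0$, the $K$ balls of radius $c'K^{-1/d}$ about the centers cover at most half the volume of $\Omega$. Integrate over the remainder. ∎

## Appendix D. Obstructions to Exact Reproduction

### D.1 Bounded Geometry

Fix $q>0$, bounds $0<w_-\le w_+$, and a compact set $\mathcal A$ of positive definite matrices. Call a nonempty family $(c_k,\mu_k,A_k)$ *admissible* if its centers are $q$-separated, $A_k\in\mathcal A$, and $c_k\in\mathbb C$ satisfies $w_-\le|c_k|\le w_+$.

Consider a sequence of admissible families, each with a center in a fixed ball. List the centers by distance from the origin and pass to a diagonal subsequence. This produces an admissible limit family. By separation and Gaussian decay, the sums below converge locally uniformly along the subsequence.

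**Lemma 10.** *For an admissible family and a unit vector $u$, neither $\sum_kc_k\varphi_k(x)$ nor $\sum_kc_k\varphi_k(x)\,u\cdot(\mu_k-x)$ is constant.*

*Proof.* Suppose one of the sums is constant, and put $a=\sup_ku^\top A_ku>0$. Translate a maximizing sequence of centers to the origin and take a limit family. The sum is still constant, and we may now assume $u^\top A_0u=a$.

The sum is entire, so it is constant on $\mathbb C^d$. Evaluate it at $x+itu$ and multiply by $\exp(-\frac12t^2a+it(A_0u)\cdot x)$. For the second sum, also divide by $-it$. The result tends to zero as $t\to\infty$.

By (7), for $t\ge1$ the terms are dominated by $w_+\varphi_k(x)(1+|x-\mu_k|)$. Choose $t\to\infty$ along a sequence on which every phase $e^{it\mu_k\cdot A_ku}$ converges. The terms with $A_ku\ne A_0u$ tend to zero as distributions, by the Riemann–Lebesgue lemma. We obtain

$$\sum_{k:\,A_ku=A_0u}c'_k\varphi_k=0,\qquad|c'_k|=|c_k|.$$

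This is a vanishing sum of the first kind over an admissible family.

Repeat the argument with $u=e_1,\dots,e_d$ in turn. Once a column of $A_k$ is independent of $k$, it remains so under limits and passage to subfamilies. We end with a nontrivial vanishing sum in which all covariances are equal. This contradicts Gaussian deconvolution. ∎

The weights of a regular system are bounded above by (2), so Lemma 10 proves Theorem 5(a).

*Proof of Corollary 6.* For an admissible family with positive coefficients, put $b(x)=\sum_k\psi_k(x)(\mu_k-x)$. There are $R,c>0$ such that

$$\int_{B(0,R)}|u\cdot b|^2\ge c$$

for every unit vector $u$ and every such family with a center in the closed unit ball. Otherwise, counterexamples with $R=n$ and $c=1/n$ would have a limit contradicting Lemma 10.

Write $h=h_K$, and extend $f$ to $H^s(\mathbb R^d)$, so that $\nabla f$ is bounded and uniformly continuous. Under the stated hypotheses, the moment-localization lemma of [1] gives $\sum_k\psi_k(x)|x-\mu_k|^N\le C_Nh^N$ on $\Omega$. Consequently, uniformly over balls $B(x_0,Rh)\subset\Omega$ and points $x$ in them,

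$$f_{\rm prim}(x)-f(x)=\nabla f(x_0)\cdot b(x)+o(h).$$

In the variable $(x-x_0)/h$, the family is admissible with fixed constants and has a center in the closed unit ball. Hence

$$\int_{B(x_0,Rh)}|f-f_{\rm prim}|^2\ge h^{d+2}\big(\tfrac c2|\nabla f(x_0)|^2-o(1)\big).$$

Integrate over $x_0$. The left side integrates to at most $|B(0,R)|\,h^d\|f-f_{\rm prim}\|_{L^2(\Omega)}^2$, and the allowed points $x_0$ exhaust $\Omega$ as $h\to0$. ∎

### D.2 Isotropic and Axis-Aligned Primitives

For a regular system, (2) and separation justify termwise differentiation. With diagonal covariances, the second identity in (3) gives

$$\partial_1\sum_k(\Sigma_k)_{11}\,g_k=0,$$

and this sum is bounded by (2). Either identity in (3) therefore produces a bounded positive Gaussian sum that is independent of $x_1$. Cases (b) and (c) follow from the next lemma.

**Lemma 11.** *Let a Gaussian system have separated centers. Suppose that all its covariances are isotropic, or that $d=2$ and all are diagonal. Then $U=\sum_kg_k$ cannot be both bounded and independent of $x_1$.*

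*Proof.* Suppose that it is. Convolve with a sufficiently wide isotropic Gaussian, and rescale space so that this Gaussian becomes $G_I$. We may then assume that all $A_k\preceq I$, that $A_k\succeq\frac34I$ for at least one $k$, and that $U$ is entire with

$$|U(x+iy)|\le Ce^{(|y|^2-y_1^2)/2}.$$

By Dini's theorem and (7), the series converges to $U$ locally uniformly on $\mathbb C^d$. The weights are bounded, since $w_k\le U(\mu_k)$.

**Step 1: choice of direction.** Let $\mathcal A$ be the closure of $\{A_k\}$. We find a unit vector $u$ with $u_1^2>\frac13$ such that $u^\top Au$ has a unique maximizer $A^*$ in $\mathcal A$, and $A^*\succ0$.

In the isotropic case take $u=e_1$. In the planar case take $u=(\sqrt\lambda,\sqrt{1-\lambda})$, where $\lambda\in(\frac13,\frac23)$ is a point of differentiability of the convex function

$$\lambda\mapsto\max_{A\in\mathcal A}\big(\lambda A_{11}+(1-\lambda)A_{22}\big).$$

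Its value and derivative determine the maximizer. The maximum is at least $\frac34$, whereas a singular matrix in $\mathcal A$ gives at most $\frac23$. So $A^*\succ0$.

Put $\alpha_k=u^\top A_ku$ and $a=u^\top A^*u\ge\frac34$. With $s=t^2/2$, we have $|U(x+itu)|\le Ce^{2s/3}$.

**Step 2: choice of heights.** The function

$$\Phi(s)=\sup_k(\log w_k+s\alpha_k),\qquad s\ge0,$$

is convex. Its right derivative $\Phi'$ takes values in $[0,a]$, and $\Phi(s)/s\to a$.

Fix a positive integer $n$. The increments of $\Phi'$ over the adjacent intervals $[2n^2j(j-1),\,2n^2j(j+1)]$, $j\ge2$, have a finite sum. Since $\sum1/j$ diverges, one of them is at most $1/(2n^2j)$. For this $j$, put $t_n=2nj$ and $s_n=t_n^2/2$. Then

$$t_n\big(\Phi'(s_n+nt_n)-\Phi'(s_n-nt_n)\big)\le1/n.$$

Call $k$ *$D$-active* at stage $n$ if $\log w_k+s_n\alpha_k\ge\Phi(s_n)-D$. Comparing with $\Phi(s_n\pm nt_n)$ shows that such an index satisfies

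$$\Phi'(s_n-nt_n)-\frac D{nt_n}\le\alpha_k\le\Phi'(s_n+nt_n)+\frac D{nt_n}.$$

Any two $D$-active indices therefore satisfy

$$t_n|\alpha_k-\alpha_{k'}|\le(1+2D)/n.\tag{11}$$

For fixed $D$, boundedness of the weights forces $\alpha_k\to a$ along $D$-active indices as $n\to\infty$. By uniqueness of the maximizer, $A_k\to A^*$ along them.

**Step 3: a limiting identity.** Choose a $1$-active index $k_n$. Evaluate $\sum_kg_k=U$ at $\mu_{k_n}+x+it_nu$, and multiply by $\exp(-\Phi(s_n)+it_n(A_{k_n}u)\cdot x)$. The right side tends to zero because $a>\frac23$. By (7), the $k$th term becomes

$$c\,e^{i\omega\cdot x}e^{-(x-\nu)^\top A_k(x-\nu)/2},$$

where

$$\nu=\mu_k-\mu_{k_n},\qquad\omega=t_n(A_{k_n}-A_k)u,\qquad|c|=w_ke^{s_n\alpha_k-\Phi(s_n)}\le1.$$

Choose $\epsilon>0$ so that $\alpha_k>a-\epsilon$ implies $A_k\succeq A^*/2$. The terms with $\alpha_k\le a-\epsilon$ have total modulus at most $e^{s_n(a-\epsilon)-\Phi(s_n)}\sup_{\mathbb R^d}U$, which tends to zero.

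The remaining terms have separated centers and a common Gaussian rate of decay. List them by $|\nu|$ and take a diagonal subsequence along which each parameter converges or tends to infinity. Terms with $|\nu|\to\infty$, $|\omega|\to\infty$ or $c\to0$ vanish in the sense of distributions. Every surviving term is eventually $D$-active for some fixed $D$. We obtain

$$\sum_lc_l\,e^{i\omega_l\cdot x}e^{-(x-\nu_l)^\top A^*(x-\nu_l)/2}=0,\tag{12}$$

where the $\nu_l$ are separated, $|c_l|\le1$, $\nu_0=\omega_0=0$ and $c_0\ne0$. By (11), $\omega_l\cdot u=0$ for every $l$.

**Step 4: contradiction.** In the isotropic case each $\omega_l$ is also parallel to $u$, so it is zero. Then (12) contradicts Gaussian deconvolution.

In the planar case, change coordinates linearly so that $A^*=I$ and $u$ points along the first axis. The phases then depend only on $y=x_2$. For fixed $y$, deconvolve (12) in $x_1$ and take the atom at $x_1=0$. This leaves

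$$\sum_lc_l\,e^{i\omega_ly}e^{-(y-\nu_l)^2/2}=0,\tag{13}$$

where the sum runs over the centers on that line, and $\nu_l,\omega_l$ now denote second coordinates. These $\nu_l$ are separated real numbers, and the term $l=0$ is present.

Put $z_l=\nu_l+i\omega_l$ and $W(z)=\prod_{l\ne0}(1-z^2/z_l^2)$. By separation, $|W(z)|\le\prod_{j\ge1}(1+C|z|^2/j^2)^2\le e^{C'|z|}$. The Taylor coefficients of $W$ therefore satisfy $|W_j|\le R^{j}/j!$ for some $R>0$. Cauchy's estimates on circles of radius $2R$ give

$$|\partial_y^je^{-y^2}|\le Cj!\,(2R)^{-j}e^{-3y^2/4}.$$

Hence $\chi=\sum_jW_j(-\partial_y)^je^{-y^2}$ satisfies $|\chi(y)|\le Ce^{-3y^2/4}$. Integration by parts gives

$$\int\chi(y)e^{zy}\,dy=\sqrt\pi\,e^{z^2/4}W(z).$$

Integrate (13) against the integrable function $\chi(y)e^{y^2/2}$. This may be done termwise, because the moduli of the terms in (13) have a bounded sum. Since $W(z_l)=0$ for $l\ne0$ and $W(0)=1$, we get $\sqrt\pi\,c_0=0$, a contradiction. ∎

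### D.3 Lattice Centers

*Proof of Theorem 5(d).* Choose $\xi\ne0$ with $e^{i\xi\cdot\mu_k}=1$ for all $k$. For $T\ge1$, put $\chi_T(x)=(1+|x|/T)^{-d-1}$. Then $\int\chi_T\asymp T^d$, $\int|\nabla\chi_T|=O(T^{d-1})$, and

$$|\chi_T(x)-\chi_T(y)|\le CT^{-1}\chi_T(x)(1+|x-y|)^{d+1}.\tag{14}$$

If the first identity in (3) holds, take $V=\xi\sum_kg_k$. If the second holds, take $V=\sum_kg_k\Sigma_k\xi$. In either case $V$ is bounded and divergence-free, and $\xi\cdot V=\sum_k\beta_kg_k$ with $c\le\beta_k\le C(1+\|\Sigma_k\|)$. Testing $\operatorname{div}V=0$ against $\chi_Te^{i\xi\cdot x}$ gives

$$\int\chi_T\,e^{i\xi\cdot x}\sum_k\beta_kg_k=O(T^{d-1}).$$

By the choice of $\xi$, the function $g_k(x)\big(e^{i\xi\cdot x}-E_{\Sigma_k}(\xi)\big)$ has integral zero. When integrating it against $\chi_T$, we may therefore replace $\chi_T(x)$ by $\chi_T(x)-\chi_T(\mu_k)$. Using (14) and (2), we conclude that

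$$\int\chi_T\sum_k\beta_kE_{\Sigma_k}(\xi)\,g_k=O(T^{d-1}).$$

By regularity, for large $R$ the primitives with $\|\Sigma_k\|\le R$ have a sum bounded below on $\mathbb R^d$. For these primitives, $\beta_kE_{\Sigma_k}(\xi)$ is also bounded below. All terms are positive, so the last integral is at least $cT^d$. This is a contradiction as $T\to\infty$. ∎
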